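# Identifying an Odd Clique by Influencing Opinions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A campaigner can alter binary opinions and watch them evolve under synchronous majority updates. She wants to know whether a network of $n$ agents, with $n$ odd, is a clique. Chistikov, Estrada, Paterson and Turrini showed that $2n+1$ observations and $n^2$ interventions suffice. We prove that the optimal budgets for answering with certainty are $(2+o(1))\log n/\log\log n$ observations and $(1+o(1))\,n\log n/\log\log n$ interventions. One explicit strategy attains both, and each lower bound holds even when the other resource is free. We also study a randomised campaigner with only $m$ observations. For $m$ above a constant and $n$ sufficiently large in terms of $m$, her least error probability lies between $2^{-O(m^2\log^2 m)}$ and $2^{-\Omega(m^2\log m)}$.

## KEYWORDS

Majority Dynamics; Network Inference; Query Complexity; Coin Weighing; Random Walks.

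## 1 INTRODUCTION

The way opinions spread reveals something about who listens to whom. Chistikov, Estrada, Paterson and Turrini [4] turned this into a learning problem, in which a campaigner pays for each diffusion step she observes and for each opinion she changes. Besides learning arbitrary networks, they studied the task of deciding whether the network is a clique.

Their bounds for this task depend on parity. Even cliques can be identified with $O(n)$ interventions, because an evenly split clique stays evenly split. An odd clique collapses to consensus after every step, and their strategy spends $n^2$ interventions on it. This leaves two questions. How far can the budgets for odd cliques be reduced? And does parity really matter?

The difficulty is that missing influencers can cancel out. Take five agents, of whom $1,2,3$ are black and $4,5$ are white. In a clique, everyone turns black. The same happens if agents $3$ and $4$ stop following each other, since both then copy the majority of $\{1,2,5\}$. The campaigner must exclude every such cancellation, among groups of every size.

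**Our contribution.** Theorem 1 determines both budgets for identifying an odd clique with certainty, including the leading constants. The number of observations can be reduced exponentially, but the number of interventions cannot be made linear. Parity therefore matters in both directions: for large $n$, odd cliques need fewer observations than even cliques and more interventions. Table 1 gives the comparison.

**Table 1: Budgets for identifying a clique with certainty.**

| Task | Observation budget | Intervention budget |
|---|---|---|
| Odd clique, upper bounds of [4] | $2n+1$ | $n^2$ |
| Odd clique, optimum (Theorem 1) | $(2+o(1))\frac{\log n}{\log\log n}$ | $(1+o(1))\frac{n\log n}{\log\log n}$ |
| Even clique | at least $\log n$ (Remark 2) | $O(n)$, by [4] |

We then consider a campaigner who cannot afford certainty. Repeating a constant-error test $m$ times gives error $2^{-\Theta(m)}$. Theorem 2 shows that the best exponent is quadratic in $m$, and determines it up to a factor $O(\log m)$, provided $m$ exceeds a constant and $m\log^2m$ is at most a small multiple of $\log n$. The lower bound rests on an estimate for the return probability of a random walk that is uniform over all nearly centred step distributions on $\{-1,1\}^m$.

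**Related literature.** We draw on three areas.

*Network Inference.* The model comes from [4] and is surveyed in [6]. We know of no published improvement of its bounds for odd cliques. Later work by the same authors studies PAC learning without interventions [5]. Rosenkrantz et al. [12] learn networks and their update rules from queries, without charging for individual changes of state. Identifying one given network is a teaching problem in the sense of Goldman and Kearns [7].

*Coin Weighing.* The closest earlier result concerns coins of two possible weights. The largest number of coins that $m$ weighings can prove equal is $m^{(1/2+o(1))m}$, by work of Kozlov and Vu [10] and Alon and Vu [2]; see also [1]. Lemma 2 adapts the cone argument behind that upper bound. Our construction borrows fast-growing triangular recurrences from Håstad [9] and from [2], and the use of parities on the subset lattice from Lindström [11]. Our setting differs in that every agent takes part in every observation, and an observation certifies only an inequality. Simulating each weighing by two observations would lose the leading constant, so we give a direct construction that works for every odd $n$.

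*Random Walks.* Lemma 5 uses Fourier inversion and level sets of the characteristic function, in the spirit of Halász [8], together with a standard subadditivity property of negative definite functions [3].

**Paper structure.** Section 2 fixes the model and restates the task combinatorially. Section 3 determines the two budgets, and Section 4 treats smaller budgets. Section 5 lists what remains open.

## 2 PRELIMINARIES AND NOTATION

**Social Networks.** A network $G$ is a directed graph without loops on a set $N$ of $n\ge3$ agents. The *influencers* of agent $i$ are $G_i^{-1}=\{j:(j,i)\in G\}$. In the *clique*, $G_i^{-1}=N\setminus\{i\}$ for all $i$. A *labelling* is a vector $x\in\{-1,1\}^N$ of opinions, and we write $x(A)=\sum_{j\in A}x_j$. In a *diffusion step*, every agent simultaneously adopts the strict majority opinion of its influencers, keeping its own opinion if there is a tie.

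Logarithms are to base 2. Except in Remark 2, $n$ is odd.

**Budgets.** The campaigner sees the current labelling but not $G$. Changing one opinion costs one *intervention*. Running one diffusion step and seeing the result costs one *observation*, and the network then stays in the resulting labelling.

**Definition 1 (Identification).** *A deterministic campaigner* identifies the clique *if she accepts when $G$ is the clique and rejects otherwise. We write $\mathrm{Obs}(n)$ for the least observation budget that allows this when interventions are free, and $\mathrm{Int}(n)$ for the least intervention budget when observations are free.*

All our bounds hold for every initial labelling, so we omit it from the notation.

**Hidden Sets.** Diffusion commutes with negating all opinions, so observing a step from $x$ is as informative as observing one from $-x$. We normalise observed labellings so that $x(N)>0$, and call $x(N)$ the *margin*. The clique maps every such labelling to the all-ones consensus.

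**Definition 2 (Hidden Set).** *A set $U\subseteq N$ is* hidden *from a list of labellings if $|U|$ is even and $x(U)<x(N)$ for every $x$ in the list.*

For a nonempty set $U$ of even size, let $G_U$ be the clique with all edges inside $U$ removed. This network is undirected and connected.

**Lemma 1.** *If a nonempty set $U$ is hidden from a list, then $G_U$ responds to every labelling in the list as the clique does. Conversely, every network $G$ other than the clique has a nonempty set $U$ that is hidden from every list on which $G$ responds as the clique does.*

PROOF. Let $T_i=G_i^{-1}$ if this set has odd size, and $T_i=G_i^{-1}\cup\{i\}$ otherwise. The next opinion of agent $i$ is the sign of $x(T_i)$, because adding $x_i$ to an even sum affects its sign only when that sum is zero. Hence $i$ responds as in the clique exactly when $N\setminus T_i$ is hidden.

In $G_U$, each $N\setminus T_i$ is $U$ or empty. In any network other than the clique, some $N\setminus T_i$ is nonempty. □

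## 3 TIGHT BOUNDS ON THE TWO BUDGETS

We first show that a short list always leaves a nonempty set hidden. We then build a list of nearly the same length that leaves none.

### 3.1 Finding a hidden set

Put $D(m)=2^{m+1}(m+1)m^{m/2}$.

**Lemma 2.** *Let $m\ge1$ and $n>D(m)$. Every list of $m$ labellings has nonempty hidden sets $U$ and $U'$ with $|U|\le D(m)$ and $|U'|\ge n-D(m)$.*

PROOF. The *type* of an agent is the vector of its $m$ opinions. Let $A$ be the $m\times2^m$ matrix whose columns are all possible types, and let the vector $\nu$ count the agents of each type. The entries of $A\nu$ are the margins, so they are positive. Thus $\nu$ lies in the pointed cone $\{y:y\ge0,\ Ay\ge0\}$.

An extreme ray of this cone with support of size $k$ is determined, on its support, by $k-1$ linearly independent rows of $A$. So $k\le m+1$. By Cramer's rule and Hadamard's inequality, the ray has an integer generator with entries at most $m^{m/2}$. Doubling gives a generator whose entries have an even sum, at most $2(m+1)m^{m/2}$.

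By Carathéodory's theorem, $\nu=\sum_a\mu_ag_a$ for at most $2^m$ such generators $g_a$, with all $\mu_a>0$. Choose any integers $0\le k_a<\mu_a$. Then $\sum_ak_ag_a$ counts the types in some set of agents of even size. This set is hidden, because
$$A\Big(\nu-\sum_ak_ag_a\Big)=\sum_a(\mu_a-k_a)Ag_a$$
is positive in every coordinate. Indeed, all terms are nonnegative, and in each coordinate some $Ag_a$ is positive since $A\nu$ is.

As $n>D(m)$, some $\mu_a$ exceeds 1, and that generator alone gives $U$. Taking $k_a=\lceil\mu_a\rceil-1$ for every $a$ gives $U'$. □

### 3.2 Comparing groups of agents

Split $N$ into one agent $z$ and two *halves* $P,Q$ of size $(n-1)/2$, and fix an agent $q\in Q$. Write $u(A)=|U\cap A|$. We say that a list *forces* a statement if the statement holds for every set $U$ hidden from the list.

All labellings that we construct have margin 1, so each gives the constraint $x(U)\le0$.

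**Lemma 3.** *Three labellings force $z,q\notin U$ and $u(P)=u(Q)$. Once they are in the list:*

1. *If $A$ and $B$ have equal size and lie in different halves, one more labelling forces $u(B)\le u(A)$.*
2. *For any nonempty $A\subseteq P\cup Q$, another $O(\log(2n/|A|))$ labellings force the implication "if $u(A)=0$ then $U=\emptyset$".*

PROOF. The two labellings $x^\pm=\mathbf 1_{\{z\}}\pm(\mathbf 1_P-\mathbf 1_Q)$ give
$$u(\{z\})\pm(u(P)-u(Q))\le0.$$
They force $z\notin U$, $u(P)=u(Q)$ and $x^\pm(U)=0$.

Suppose one of $x^\pm$ is positive on $A$ and negative on $B$, where $|A|=|B|$. Flipping it on $A\cup B$ keeps the margin at 1 and gives $2u(B)-2u(A)\le0$. This proves (1). The choice $A=\{z\}$, $B=\{q\}$ provides the third labelling.

For (2), some half contains a set $A'\subseteq A$ with $|A'|\ge|A|/2$. Take a set $B$ of $\min(2|A'|,|P|)$ agents in the other half. It is a union of two sets of size $|A'|$, so two comparisons force $u(B)\le2u(A')$. Repeat with $B$ in place of $A'$ until a whole half is reached. If $u(A)=0$, then $U$ avoids that half, and $u(P)=u(Q)$ gives $U=\emptyset$. □

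Part (2) with $A=\{q\}$ already identifies the clique with $O(\log n)$ observations. To match Lemma 2, a typical observation in a list of length $m$ must gain a factor of about $\sqrt m$ rather than a constant.

### 3.3 A fast-growing system of equations

Fix an integer $h\ge8$. We identify an integer $a\ge0$ with the set of positions of its binary ones, which gives meaning to $|a|$, $a\cap a'$ and $a\subseteq a'$. Let $I=\{0,\dots,h-1\}\times\{0,1\}$, ordered lexicographically. For $v\in\mathbb Z^I$, define
$$Y_{a,b}(v)=\sum_{a'\supseteq a}v_{a',b},\qquad Z_{a,b}(v)=\sum_{a':\,|a\cap a'|\text{ odd}}v_{a',b}.$$
The map $v\mapsto(Y_t(v))_{t\in I}$ is a bijection of $\mathbb Z^I$, with inverse
$$v_{a,b}=\sum_{a'\supseteq a}(-1)^{|a'|-|a|}\,Y_{a',b}(v).\tag{1}$$
The sum $\sum_{j\ge1}\binom kj(-2)^{j-1}$ equals 1 for odd $k$ and 0 for even $k$. Therefore
$$Z_{a,b}=\sum_{\emptyset\ne c\subseteq a}(-2)^{|c|-1}\,Y_{c,b}.\tag{2}$$

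Call $(a,b)$ *light* if $|a|\le2$, and *heavy* otherwise. There are $O(\log^2h)$ light indices. List the heavy ones as $t_1<\dots<t_r$, with $t_j=(a_j,b_j)$, and put
$$E_j=Y_{t_{j+1}}+Z_{t_j}\qquad(1\le j<r).$$
Consecutive heavy indices have different second coordinates. Hence every $E_j$, like every $Y_t$, has all its coefficients in $\{0,1\}$. Our system is
$$Y_t(v)=0\quad(t\text{ light}),\qquad E_j(v)=0\quad(1\le j<r).\tag{3}$$

By (2), these equations express each $Y_{t_{j+1}}(v)$ as an integer combination of $Y_{t_1}(v),\dots,Y_{t_j}(v)$. So (3) has a unique solution $w\in\mathbb Z^I$ with $Y_{t_1}(w)=1$, and every integer solution is an integer multiple of $w$.

To remove the alternating signs, set $\varepsilon_1=1$, $\varepsilon_{j+1}=(-1)^{|a_j|}\varepsilon_j$ and $y_j=\varepsilon_jY_{t_j}$. Let $K_j=2^{|a_j|-2}\ge2$ and $F(h)=y_r(w)$.

**Lemma 4.** *The following hold.*

1. *Suppose that $Y_t(v)=0$ for all light $t$, that $y_1(v)\ge0$, and that $\varepsilon_{j+1}E_j(v)\ge0$ for all $j<r$. Then $y_{j+1}(v)\ge K_jy_j(v)\ge0$ for all $j<r$.*
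2. *$y_r(v)=\operatorname{sign}(w_{t_r})\,v_{t_r}$ for every $v$, and $F(h)\le\|w\|_1\le4hF(h)$.*
3. *$\log F(h)\ge h\log h-O(h)$ and $F(h)\le F(h+1)\le(h+1)^2F(h)$.*

PROOF. When the light forms vanish, (2) gives
$$\varepsilon_{j+1}E_j=y_{j+1}-2K_jy_j+\sum_{l<j}c_{jl}\,y_l,\qquad|c_{jl}|\le K_j.\tag{4}$$
Assume inductively that $y_1,\dots,y_j$ are nonnegative and at least double at each step. Then $\sum_{l<j}y_l\le y_j$, so (4) gives $y_{j+1}\ge K_jy_j$. This proves part 1. For $v=w$ the left side of (4) is zero, and we obtain
$$K_jy_j(w)\le y_{j+1}(w)\le3K_jy_j(w).\tag{5}$$

A proper superset of $a_r$ below $h$ would give a heavy index after $t_r$. There is none, so $y_r(v)=\varepsilon_rv_{t_r}$. Since $y_r(w)>0$, we have $\varepsilon_r=\operatorname{sign}(w_{t_r})$ and $|w_{t_r}|=F(h)$. By (1), each of the $2h$ entries of $w$ has absolute value at most $\sum_jy_j(w)\le2F(h)$. This proves part 2.

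For $2^i\le h$, binary digit $i$ is one in at least $(h-2^i)/2$ of the numbers below $h$. Hence $\sum_{a<h}|a|\ge\frac h2\log h-h$, and (5) gives
$$\log F(h)\ge\sum_{j<r}(|a_j|-2)\ge2\sum_{a<h}(|a|-2)-\log h\ge h\log h-O(h).$$
Finally, the recurrence for $y_j(w)$ does not depend on $h$. Passing to $h+1$ appends at most two terms, and each multiplies the previous term by a factor between $2$ and $3K_j\le h+1$. □

### 3.4 Identifying the clique

We now realise $w$ with agents. Suppose $n\ge9hF(h)$, so that each half has more than $\|w\|_1$ agents. Choose disjoint *piles* $A_t$, for $t\in I$, that avoid $q$. Pile $A_t$ has $|w_t|$ agents, and lies in $P$ if $w_t>0$ and in $Q$ if $w_t<0$. To a hidden set $U$ we associate the vector
$$v_t=-\operatorname{sign}(w_t)\,u(A_t).\tag{6}$$

Let $R$ be a linear form with coefficients in $\{0,1\}$. Let $A\subseteq P$ and $B\subseteq Q$ be the unions of the piles that occur in $R$. Then
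$$R(w)=|A|-|B|\qquad\text{and}\qquad R(v)=u(B)-u(A).$$
If $R(w)=0$, one comparison from Lemma 3 forces whichever of $R(v)\ge0$ and $R(v)\le0$ we choose. The same is true if $R(w)=1$, by comparing $A$ with $B\cup\{q\}$.

**Algorithm 1**

> **Input:** An odd $n$ and an integer $h\ge8$ with $9hF(h)\le n$.
> 1. Start the list with the three labellings of Lemma 3, and choose the piles.
> 2. For each light $t$, add two labellings that force $Y_t(v)=0$.
> 3. Add one labelling that forces $Y_{t_1}(v)\ge0$.
> 4. For each $j<r$, add one labelling that forces $\varepsilon_{j+1}E_j(v)\ge0$.
> 5. Add the labellings of Lemma 3(2) for the union of the piles.
> 6. For each $x$ in the list, intervene to reach the nearer of $x$ and $-x$, and observe one step. Reject if the response differs from the clique's. Accept if it never does.

**Proposition 1.** *Steps 1–4 use $2h+O(\log^2h)$ labellings and force $U$ to avoid all the piles, which contain at least $F(h)$ agents. Consequently, Algorithm 1 identifies the clique.*

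PROOF. After the first three labellings, we use one per heavy index and two per light index. This gives the count.

The vector (6) satisfies the hypotheses of Lemma 4(1), so $0\le y_1(v)\le\dots\le y_r(v)$. By Lemma 4(2), however, $y_r(v)=-u(A_{t_r})\le0$. Thus all the forms $Y_t$ vanish at $v$, and $v=0$. The piles contain $\|w\|_1\ge F(h)$ agents. Step 5 now forces $U=\emptyset$, and Lemma 1 applies. □

**Theorem 1.** *For odd $n\to\infty$ and any initial labelling,*
$$\mathrm{Obs}(n)=\frac{2\log n}{\log\log n-\log\log\log n+O(1)},\qquad \mathrm{Int}(n)=\frac{n\log n}{\log\log n-\log\log\log n+O(1)}.$$
*Algorithm 1 attains both bounds at once. Both lower bounds hold even if the network is known to be undirected and connected.*

PROOF. Write $\lambda=\log\log n-\log\log\log n$.

*Upper bounds.* Take the largest $h$ with $9hF(h)\le n$. Lemma 4(3) gives $n<9(h+1)^3F(h)$, so Step 5 adds only $O(\log h)$ labellings. It also gives $h\log h-O(h)\le\log n$, whence $h\le\log n/(\lambda-O(1))$. The list therefore has length
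$$2h+O(\log^2h)\le\frac{2\log n}{\lambda-O(1)}.$$
Any labelling is within Hamming distance $(n-1)/2$ of $x$ or $-x$. Hence each observation needs at most $(n-1)/2$ interventions.

*Lower bounds.* Run a correct campaigner on the clique. No nonempty set $U$ is hidden from the labellings she uses. Otherwise, by Lemma 1, her run on $G_U$ would be identical and she would accept.

Call a labelling *close* if its margin is at most $n/\log n$, and let $m$ be the number of her observations made from close labellings. Every even set of size at most $n/\log n$ is hidden from all the other labellings. In particular $m\ge1$, and Lemma 2, applied to the close labellings, implies $D(m)>n/\log n$. Thus $\frac m2\log m+O(m)\ge\log n-\log\log n$, which gives
$$m\ge\frac{2\log n}{\lambda+O(1)}.$$

Every step on the clique ends in consensus. Reaching a close labelling from consensus takes at least $\frac n2(1-1/\log n)$ interventions. She pays this at least $m-1$ times, for a total of at least $n\log n/(\lambda+O(1))$. □

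**Remark 1.** *With slightly fewer observations, the campaigner cannot even be certain that the network is dense. Fix $0<\epsilon<2$. After at most $(2-\epsilon)\log n/\log\log n$ observations of the clique, the set $U'$ of Lemma 2 gives a consistent network $G_{U'}$ with at most $n^{2-\epsilon/2+o(1)}$ edges.*

**Remark 2.** *For even $n$, at least $\log n$ observations are needed. With fewer, two agents $i,j$ agree in every labelling used on the clique. Deleting the edge $(j,i)$ changes the set $T_i$ in the proof of Lemma 1 from $N\setminus\{i\}$ to $N\setminus\{j\}$, which changes no response.*

## 4 IDENTIFICATION UNDER SMALLER BUDGETS

Below the budgets of Theorem 1, the campaigner can still randomise and accept a small probability of error. The network is fixed before she draws her random bits, and her budget must be respected on every run.

### 4.1 How often random agents cancel out

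Lemma 2 finds one hidden set. Against a randomised campaigner, we need a random set to be hidden with a probability that is not too small. Adding up the types of random agents gives a random walk, and we want this walk to return to the origin. Its step distribution is chosen by the campaigner, and may contain very rare steps or have a very long period.

For an integer $m$, put
$$k=m^3,\qquad\Lambda=k^4,\qquad J=\lfloor5m\log m\rfloor+1,\qquad L=L(m)=\Lambda^{J+1}.$$
Note that $\log L=\Theta(m\log^2m)$.

**Lemma 5.** *Let $m$ be sufficiently large, and let $V$ be a random vector in $\{-1,1\}^m$ with $\|\mathbb EV\|_\infty\le1/L$. Let $S_\tau$ be the sum of $\tau$ independent copies of $V$. Then $\mathbb P(S_\tau=0)\ge L^{-m}$ for some $1\le\tau\le L$.*

PROOF. On the torus $(\mathbb R/2\pi\mathbb Z)^m$, define $\Psi(\theta)=1-\mathbb Ee^{\mathrm i\langle\theta,V\rangle}$. We have $\Psi(-\theta)=\overline{\Psi(\theta)}$ and
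$$\mathbb E\big|1-e^{\mathrm i\langle\theta,V\rangle}\big|^2=2\operatorname{Re}\Psi(\theta).$$
The identity $1-ab=(1-a)+(1-b)-(1-a)(1-b)$ and the Cauchy–Schwarz inequality give
$$|\Psi(\theta+\eta)-\Psi(\theta)-\Psi(\eta)|\le2\sqrt{|\Psi(\theta)|\,|\Psi(\eta)|}.\tag{7}$$
In particular, $\sqrt{|\Psi|}$ is subadditive.

*Step 1: finding a good scale.* We claim that some $s\in\{\Lambda,\Lambda^2,\dots,\Lambda^J\}$ satisfies
$$|s\Psi(\theta)|\le1\ \Longrightarrow\ |\operatorname{Im}s\Psi(\theta)|\le1/k\qquad\text{for all }\theta.\tag{8}$$
Suppose not. Then for each $j=1,\dots,J$ there is $\theta_j$ with
$$|\Psi(\theta_j)|\le\Lambda^{-j}\qquad\text{and}\qquad|\operatorname{Im}\Psi(\theta_j)|>\Lambda^{-j}/k.$$

Divide the torus into $m^{5m}<2^J$ cubes of side $2\pi/m^5$. Two different subsets of $\{1,\dots,J\}$ have their sums $\sum\theta_l$ in the same cube. Let $j$ be the least index on which they differ. Subtracting in the appropriate order gives a point
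$$\theta^*=\theta_j+\eta,\qquad\|\theta^*\|_\infty\le2\pi/m^5,$$
where $\eta$ is a signed sum of some of the $\theta_l$ with $l>j$.

Subadditivity gives $\sqrt{|\Psi(\eta)|}\le2\Lambda^{-(j+1)/2}$. By (7), $|\Psi(\theta^*)-\Psi(\theta_j)|\le8\Lambda^{-j}/k^2$. Therefore
$$|\Psi(\theta^*)|\le2\Lambda^{-j}\qquad\text{and}\qquad|\operatorname{Im}\Psi(\theta^*)|\ge\frac{\Lambda^{-j}}{2k}.\tag{9}$$

On the other hand, $\xi=\langle\theta^*,V\rangle$ satisfies $|\xi|\le2\pi/(mk)\le1$ and $|\mathbb E\xi|\le1/L$. For $|\xi|\le1$ we have $|\xi-\sin\xi|\le|\xi|(1-\cos\xi)$. Hence
$$|\operatorname{Im}\Psi(\theta^*)|=|\mathbb E\sin\xi|\le\frac1L+\frac{2\pi}{mk}\operatorname{Re}\Psi(\theta^*)\le\Lambda^{-j}\Big(\frac1{k^4}+\frac{4\pi}{mk}\Big).$$
For large $m$ this contradicts (9), which proves the claim.

*Step 2: stopping at a random time.* Fix $s$ satisfying (8). Independently of the walk, let $\tau$ be a sum of $k$ independent geometric variables on $\{0,1,\dots\}$, each with mean $s$. Then $\mathbb E\zeta^\tau=(1+s(1-\zeta))^{-k}$ for $|\zeta|\le1$. Fourier inversion gives
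$$\mathbb P(S_\tau=0)=\int(1+s\Psi(\theta))^{-k}\,d\theta,$$
where the torus has total measure 1. Recall that $\operatorname{Re}\Psi\ge0$. We bound the integrand as follows.

- Where $|s\Psi|>1$, we have $|1+s\Psi|^2>2$, so its modulus is at most $2^{-k/2}$.
- Where $|s\Psi|\le1$, (8) gives $|\arg(1+s\Psi)|\le1/k$. The integrand then has argument in $[-1,1]$, so its real part is at least half its modulus.
- On the cube $\|\theta\|_\infty\le1/(mks)$, which has measure $(\pi mks)^{-m}$, we have $|s\Psi|\le1/k$. There the modulus is at least $1/e$.

Since $L\ge k^4s$, these bounds give
$$\mathbb P(S_\tau=0)\ge\frac{(\pi mks)^{-m}}{2e}-2^{-k/2}\ge2L^{-m}-2^{-k/2}.$$

It remains to discard the extreme values of $\tau$. We have $\mathbb P(\tau=0)=(1+s)^{-k}\le2^{-k}$. If $\tau>L$, one of the geometric variables exceeds $k^3s$, so $\mathbb P(\tau>L)\le k2^{-k^3}\le2^{-k}$. Since $m\log L=o(k)$, for large $m$ we obtain
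$$\mathbb P(S_\tau=0\text{ and }1\le\tau\le L)\ge L^{-m}.$$
By averaging, some fixed value of $\tau$ in this range satisfies the lemma. □

### 4.2 Error probability versus budget

**Theorem 2.** *There are positive constants $c,C,m_0$ such that the following hold for all odd $n$, all $m\ge m_0$ and any initial labelling.*

1. *With $m$ observations and $m(n-1)/2$ interventions, a randomised campaigner can always accept the clique while accepting each other network with probability at most $2^{-cm^2\log m}$.*
2. *If $m\log^2m\le c\log n$, then every randomised campaigner limited to $m$ observations, or to $mn$ interventions, errs on some undirected network with probability at least $2^{-Cm^2\log^2m}$.*

PROOF. *Part 1.* Let $h=\lfloor m/10\rfloor$ and $F=F(h)$. Suppose first that $n<9hF$. Then the strategy of Theorem 1 uses at most $2h+O(\log^2h)\le m$ observations and never errs. If $n$ is too small for Algorithm 1, then $n$ is bounded and Lemma 3(2) suffices.

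Now let $n\ge9hF$. The campaigner runs Step 6 of Algorithm 1 on a list with three parts.

The first part consists of Steps 1–4 of Algorithm 1. By Proposition 1, it forces $z\notin U$ and $|U|\le n-1-F$.

For the second part, let $\rho=\lfloor n/(9hF)\rfloor$. Choose a new family of piles for the vector $\rho w$ in place of $w$, and define $v$ by (6) for these piles. At most $4h$ labellings force all the equations (3), so that $v$ is an integer multiple of $w$. If $v\ne0$, then $|U|\ge\|w\|_1\ge F$. If $v=0$, then $U$ avoids the new piles, which contain at least $\rho F\ge n/(18h)$ agents. Adding $O(\log h)$ labellings from Lemma 3(2) therefore forces
$$U=\emptyset\qquad\text{or}\qquad F\le|U|\le n-1-F.$$

For the third part, draw $h$ independent uniform splits of $N\setminus\{z\}$ into equal halves. For each split, add the two labellings $x^\pm$ from the proof of Lemma 3. They force $U$ to be split evenly.

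The whole list has $8h+O(\log^2h)\le m$ labellings. Fix a network other than the clique, and let $U$ be its set from Lemma 1. Write $|U|=2a$ and $n-1-|U|=2b$. If $U$ is hidden from the first two parts, then $a,b\ge F/2$. A random split then divides $U$ evenly with probability
$$\binom{2a}{a}\binom{2b}{b}\Big/\binom{2a+2b}{a+b}=O\Big(\sqrt{\tfrac1a+\tfrac1b}\Big)=O(F^{-1/2}).$$
By Lemma 4(3), all $h$ splits do so with probability $2^{-\Omega(h^2\log h)}$.

*Part 2.* Put $m'=3m+1$ and $L=L(m')$. For small enough $c$, the hypothesis gives $n\ge L^4$. Choose an even number uniformly from $[2,L]$, and let $U$ be a uniformly random set of that size. This distribution does not depend on the campaigner.

Fix her random bits and run her on the clique. Labellings with margin above $L$ cannot expose $U$. Each observation from a labelling of margin at most $L$, except possibly the first, costs at least $(n-L)/2\ge n/3$ interventions. Under either budget there are thus at most $m'$ such labellings. Pad them to exactly $m'$ with arbitrary labellings of margin 1, and define types in $\{-1,1\}^{m'}$ as in Lemma 2.

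Call an agent *rare* if fewer than $L^2$ agents have its type. At most $2^{m'}L^2\le L^3/4$ agents are rare. The type $V$ of a uniformly random agent that is not rare satisfies
$$\|\mathbb EV\|_\infty\le\frac{L+L^3/4}{n/2}\le\frac1L.$$
Let $\tau\le L$ be given by Lemma 5. It is even, because $\tau$ signs can sum to zero.

Draw $\tau$ agents independently and uniformly from $N$. With probability at least $3/4$, none is rare. Given this, their types sum to zero with probability at least $L^{-m'}$. Given also their types, the agents are distinct with probability at least $1-\binom\tau2/L^2\ge1/2$.

A uniform set of size $\tau$ is such a sample conditioned on being distinct. Its types therefore sum to zero with probability at least $L^{-m'}/4$, and in that case it is hidden. Since $|U|=\tau$ with probability at least $1/L$, the set $U$ is hidden with probability at least $L^{-m'-1}/4$.

This holds for every choice of the random bits. If the campaigner accepts the clique with probability below $1/2$, we are done. Otherwise, by Lemma 1, she accepts the random network $G_U$ with probability at least
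$$L^{-m'-1}/8=2^{-O(m^2\log^2m)}.$$
Some fixed $G_U$ is accepted with at least this probability. □

**Remark 3.** *Let $\delta$ be small and let $n$ be sufficiently large in terms of $\delta$. By Theorem 2, the number of observations needed for error $\delta$ lies between constant multiples of*
$$\frac{\sqrt{\log(1/\delta)}}{\log\log(1/\delta)}\qquad\text{and}\qquad\sqrt{\frac{\log(1/\delta)}{\log\log(1/\delta)}}.$$
*The same bounds, multiplied by $n$, hold for interventions.*

## 5 DISCUSSION

Chistikov et al. [4] observed that fast convergence works against the campaigner. Theorem 1 measures this effect for odd cliques. To be certain, she must bring the network back to an almost even split about $2\log n/\log\log n$ times, and any number of cheaper observations cannot replace these. Since one strategy is asymptotically optimal for both budgets, there is no leading-order trade-off between them. Theorem 2 shows that the superlinear intervention cost comes from the demand for certainty: any fixed confidence needs only $O(1)$ observations and $O(n)$ interventions.

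Our bounds on the error probability do not match exactly. The exponents in Theorem 2 differ by a factor of order $\log m$. The lower bound also stops at $m$ of order $\log n/(\log\log n)^2$, somewhat before the error vanishes. Proving Lemma 5 with $\log L=O(m\log m)$ would close both gaps up to constants.

Finally, Algorithm 1 relies on exact responses to labellings that are one vote away from a tie. It would be interesting to know the optimal budgets when agents occasionally deviate from the majority rule.
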